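# Independent Component Analysis of Bosonic Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum independent component analysis is the problem of learning, from copies, a state obtained by applying an unknown Gaussian unitary to $n$ unknown independent bosonic modes. Efficient algorithms are known for special sources, such as Gaussian states and Fock states. We consider arbitrary sources, pure or mixed, and assume only that each has mean photon number at most $E$.

We first give an algorithm that learns the state to trace distance $\epsilon$ in time $(nE/\epsilon)^{O(E^2\log(nE/\epsilon))}$, times a polynomial in the squeezing. It uses Gaussian measurements on single copies. We then prove a statistical query lower bound of $n^{\Omega(E^2\log(n/\epsilon))}$. Finally, we show that a proper learner running in time $\mathrm{poly}(n,E)$ would find shortest vectors in rotations of $\mathbb Z^n$ in subexponential quantum time, even if it only handles known, identical, pure sources. The main tools are the centroid body and Gaussian damping, which come from heavy-tailed ICA.

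## 1 Introduction

In independent component analysis (ICA) one observes an unknown linear transformation of independent sources and must undo it. Quantum optics has an exact counterpart. The sources are states $\rho_1,\dots,\rho_n$ of single modes of light. They pass through a network of beam splitters and squeezers, that is, a Gaussian unitary $G$, which acts linearly on positions and momenta. The learner receives copies of

$$\rho=G(\rho_1\otimes\dots\otimes\rho_n)G^\dagger \tag{1}$$

and must describe a state close to $\rho$ in trace distance. Boson sampling states have this form. So do their versions with imperfect sources and uniform photon loss, which are mixed.

Zhao, Liao, Mele, Chabaud and Zhuang [ZLM+24] call such states *Gaussian-entanglable*. They show that polynomially many copies suffice in the pure case, by an algorithm that takes exponential time. Time-efficient algorithms are known for Gaussian states and states with very few non-Gaussian modes [MMB+24, BMEM25]. Iosue et al. [IWD+25] give one for Fock sources. They ask about lower bounds for related classes, and suggest that the problem may become easier when the input state is known. There is also an efficient algorithm for related *unitaries*, where the learner chooses the inputs [ZZ26].

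This leaves a basic question: how much time is needed to learn (1) when the sources are arbitrary? For mixed sources we know of no earlier subexponential algorithm, even with constant error and one photon per source on average.

### 1.1 Our results

We call (1) a *quantum ICA model with parameters $(E,\kappa)$* if each $\rho_j$ has mean photon number at most $E$ and the symplectic matrix of $G$ has norm at most $\kappa$. Throughout, $n\ge2$, $E\ge1$ and $\epsilon\le1/2$.

**Theorem 1 (Quantum ICA).** *Given $E,\kappa,\epsilon$ and copies of a quantum ICA model $\rho$, Algorithm 2 outputs a Gaussian unitary $\tilde G$ and finite density matrices $\tilde\rho_j$. With probability at least $0.9$, the state $\tilde G(\bigotimes_j\tilde\rho_j)\tilde G^\dagger$ is within trace distance $\epsilon$ of $\rho$. The algorithm makes Gaussian measurements on single copies, and its time and copy complexity are*
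$$(nE/\epsilon)^{O(E^2\log(nE/\epsilon))}\,\mathrm{poly}(\kappa).$$

The sources need not have any moments beyond the second, and any number of them may be Gaussian or nearly so.

The exponent cannot be improved by statistical query algorithms. A *quantum statistical query* of tolerance $\tau$ [AGY20] specifies any observable $M$ on one copy with $\|M\|\le1$, and receives a number within $\tau$ of $\mathrm{Tr}(M\rho)$.

**Theorem 2.** *There are constants $c,\epsilon_0>0$ such that the following holds for all large $n$, all $\epsilon\le\epsilon_0$ and all $E$ with $E^2\log(n/\epsilon)\le n^{1/8}$. Suppose a statistical query algorithm learns all models with parameters $(E,1)$ to trace distance $\epsilon$ with probability $2/3$, using any form of hypothesis. Then it makes more than $\exp(n^{1/4})$ queries, or a query of tolerance at most $n^{-cE^2\log(n/\epsilon)}$.*

In this range, for $\epsilon\ge1/\mathrm{poly}(n)$, both bounds are $n^{\Theta(E^2\log n)}$.

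The sources in Theorem 2 are mixed. For pure sources we give a reduction that is not restricted to statistical queries. In the problem $\mathbb Z$SVP one is given the Gram matrix of a basis of $\mathbb Z^n$ and must find an integer combination of the basis that has length one. Its presumed hardness has been used in cryptography [DvW22, BGPS23], and the best algorithms we know of take time $2^{\Theta(n)}$.

**Theorem 3.** *Suppose a quantum algorithm runs in time $\mathrm{poly}(n,E)$ and, with probability $2/3$, learns to trace distance $1/20$ all models with parameters $(E,1)$ whose sources are pure, identical and known. Suppose its output has the form in Theorem 1. Then $\mathbb Z$SVP can be solved in quantum time $\mathrm{poly}(n,b)$ for bases with vectors of length at most $b$. For arbitrary bases it can be solved in quantum time $2^{O(\sqrt{n\log n})}$ times a polynomial in the input length.*

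Thus, barring such a lattice algorithm, the polynomial copy complexity of [ZLM+24] cannot be matched in time by a proper learner.

*Idea of the algorithm.* We follow the two phases of the heavy-tailed ICA algorithm of Anderson, Goyal, Nandi and Rademacher [AGNR15]: orthogonalize with the centroid body, then apply Gaussian damping. Heavy tails are a real obstacle here. Mixing an $m$-photon state into a source with weight $1/m$ changes the covariance by a constant while hardly changing the state. So even the covariance cannot be estimated, whereas we need cumulants of logarithmic order.

*Centroid body and orthogonalization.* Measuring all positions and momenta jointly adds noise that does not transform with $G$. A single linear combination can be measured without noise. The difference of two such outcomes is distributed as a projection of a classical symmetric random vector $Z$, which does transform with $G$. We thus have access to $Z$ one projection at a time, and this is all that the support function of its centroid body requires.

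*Gaussian damping.* Reweighting the outcomes of the joint measurement by a spherical Gaussian simulates measuring another quantum state. That state has independent sources along the same axes, and has all moments. Its cumulants reveal the axes of some sources. We show that all the other sources are close to Gaussian in trace distance, so their axes are not needed. Damping also drives Theorem 3: it turns a rotated integer lattice into a product state of finite energy, without knowledge of the rotation.

*Previous work related to our techniques.* The positivity behind $Z$ goes back to [CH71]. The equivalence of Gaussian postselection and noiseless attenuation is known in quantum key distribution [FC12]. Diagonalizing a random contraction of cumulant information is standard in ICA; see [GVX14]. Theorem 2 adapts the hidden-direction construction of [DKS17], its subspace version [DKPZ21], and the correlation argument of [FGR+17]. The states in Theorem 3 are those of [GKP01], and their preparation borrows from [Reg09, GPV08]. Deciding linear-optical equivalence of general states is known to be as hard as graph isomorphism [GJMM26].

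*Organization.* Section 2 collects preliminaries. Sections 3 and 4 treat orthogonalization, and Sections 5 and 6 treat damping and cumulants. Section 7 proves Theorem 1. Sections 8 and 9 prove Theorems 2 and 3.

## 2 Preliminaries

The letters $c,C$ denote absolute constants. We describe classical computations with real arithmetic. For the following background see [Ser17].

Let $R=(q_1,p_1,\dots,q_n,p_n)$ be the quadratures on $L^2(\mathbb R^n)$, with $[R_a,R_b]=i\Omega_{ab}$. Let $a_j=(q_j+ip_j)/\sqrt2$, and let $N=\sum_ja_j^\dagger a_j$ be the photon number. For one mode, $q^2+p^2=2N+1$, and $|l\rangle$ is the $l$-photon state. We write $d(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and $G\cdot\rho=G\rho G^\dagger$.

The *displacements* are the operators $W(\xi)=e^{i\xi^TR}$. They factor over the modes. The characteristic function of $\rho$ is $\chi_\rho(\xi)=\mathrm{Tr}\,\rho W(\xi)$. A symplectic matrix $S$, meaning $S\Omega S^T=\Omega$, acts unitarily on states, with $\chi_{S\cdot\rho}(\xi)=\chi_\rho(S^T\xi)$. A Gaussian unitary is such an action followed by a displacement.

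Orthogonal symplectic matrices are called *passive*. Their action commutes with $N$. They are the unitary matrices when $\mathbb R^{2n}$ is identified with $\mathbb C^n$ using $\Omega$. The polar factors of a symplectic matrix, and the real powers of a positive one, are symplectic. By Williamson's theorem, every $V\succ0$ equals $T\Delta T^T$ with $T$ symplectic and $\Delta$ diagonal and commuting with $\Omega$. This decomposition is efficiently computable.

A *homodyne* measurement measures one observable $\xi^TR$. A *heterodyne* measurement returns $\alpha\in\mathbb C^n$ with density $\pi^{-n}\langle\alpha|\rho|\alpha\rangle$, where $|\alpha\rangle$ is a coherent state. We record it as $X=\sqrt2(\mathrm{Re}\,\alpha_j,\mathrm{Im}\,\alpha_j)_j$, which has characteristic function $\chi_\rho(\xi)e^{-\|\xi\|^2/4}$. Hence $\xi^TX$ and $\xi^TR$ have the same cumulants of order at least three. Also $\mathrm{Cov}(X)=V(\rho)+I/2$, where $V(\rho)$ is the covariance matrix of $\rho$.

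For a single-mode state $\omega$, the number $\nu(\omega)=\sqrt{\det V(\omega)}\ge1/2$ is invariant under Gaussian unitaries, and

$$\mathrm{Tr}\,\omega^2=\frac1{2\pi}\int|\chi_\omega|^2,\qquad \langle l|\omega|m\rangle=\frac1{2\pi}\int\chi_\omega(\xi)\langle l|W(-\xi)|m\rangle\,d\xi. \tag{2}$$

**Lemma 4.** *If $A$ is symplectic, $\|A-I\|\le\eta\le1/2$, and $\mathrm{Tr}\,\rho N\le\Lambda$ with $\Lambda\ge1$, then $d(A\cdot\rho,\rho)\le Cn^2\Lambda\eta^{1/3}$.*

*Proof.* We have $A=e^{\Omega H}$ with $H$ symmetric and $\|H\|\le2\eta$. The unitary of $A$ is generated by $R^THR/2$, which has norm at most $Cn^2\eta L$ on vectors with at most $L$ photons. Split a purification of $\rho$ at $L$ photons. The unitary moves it by at most $Cn^2\eta L+2\sqrt{\Lambda/L}$. Take $L=\Lambda\eta^{-2/3}$. ∎

**Lemma 5.** *(a) Let $L\ge1$ be an integer. Suppose the single-mode states $\omega,\omega'$ each have more than $L$ photons with probability at most $t^2$, and $|\chi_\omega-\chi_{\omega'}|\le\eta$ on the disc $\|\xi\|\le8\sqrt L$. Then*
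$$\|\omega-\omega'\|_1\le4t+(L+1)^2(32L\eta+2e^{-L}).$$
*(b) A single-mode state with mean photon number at most $\Lambda$ can be learned to trace distance $t$, with failure probability $t$, from homodyne measurements in time $\mathrm{poly}(\Lambda,1/t)$.*

*Proof.* Put $x=\|\xi\|/\sqrt2$. For $l,m\le L$, normal ordering gives
$$|\langle l|W(\xi)|m\rangle|\le e^{-x^2/2}\sum_{j\le l,m}\sqrt{\tbinom lj\tbinom mj}\,\frac{x^{l-j}}{\sqrt{(l-j)!}}\frac{x^{m-j}}{\sqrt{(m-j)!}}\le2\cdot8^Le^{-\|\xi\|^2/8},$$
where we used $x^r/\sqrt{r!}\le2^re^{x^2/8}$. So restricting the second integral in (2) to the disc changes it by at most $8^{L+1}e^{-8L}\le e^{-L}$. The disc has area $64\pi L$, and entries of $W$ are at most one in modulus. Compressing either state to at most $L$ photons changes it by at most $2t$ in trace norm. Summing over entries proves (a).

For (b), take $L=\lceil C(\Lambda+1)/t^2\rceil$. Draw $\xi$ uniformly from the disc and let $y$ be the outcome of measuring $\xi^TR$. The bounded variable $32Le^{iy}\langle l|W(-\xi)|m\rangle$ has the restricted integral as its mean. Estimate all entries by averaging, and return a nearest density matrix. ∎

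### 2.1 Results from algorithmic convexity

For a convex body $K$, let $\mathrm{Cov}(K)$ be the covariance of the uniform distribution on $K$. Random walk sampling with a weak membership oracle gives the following standard result ([DFK91, KLS97]; see [AGNR15, Section 2.2]).

**Theorem 6.** *Let $K\subset\mathbb R^m$ be the unit ball of a norm $h$ with $\|\xi\|/\lambda\le h(\xi)\le\lambda\|\xi\|$. In time $\mathrm{poly}(m,\lambda,1/\eta)$, using evaluations of $h$ with relative error $1/\mathrm{poly}(m,\lambda,1/\eta)$, one can find with probability $0.99$ a matrix $\tilde\Sigma$ with $(1-\eta)\mathrm{Cov}(K)\preceq\tilde\Sigma\preceq(1+\eta)\mathrm{Cov}(K)$.*

A centered body in $\mathbb R^m$ with identity covariance lies in the ball of radius $m+1$ [KLS95]. Consequently, a symmetric body containing the ball of radius $r$ has covariance at least $r^2(m+1)^{-2}I$.

## 3 The centroid body of a quantum state

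Let $\rho$ be a quantum ICA model with symplectic matrix $S$. Define $h(\xi)=\mathbb E|y-y'|$, where $y,y'$ are the outcomes of measuring $\xi^TR$ on two copies of $\rho$.

**Lemma 7.** *We have $h(\xi)=h_0(S^T\xi)$ for a norm $h_0$ that is unchanged by negating the two coordinates of any one mode, and*
$$\frac{\|u\|}{7\sqrt{nE}}\le h_0(u)\le\sqrt{6E}\,\|u\|.$$
*Moreover, $\mathbb E(y-y')^2\le CnE^2h(\xi)^2$.*

*Proof.* For any $u_1,\dots,u_m\in\mathbb R^2$, the matrix with entries $\mathrm{Tr}\,\rho_jW(u_b)^\dagger W(u_a)$ is positive semidefinite. So is its entrywise product with its complex conjugate, which has entries $|\chi_{\rho_j}(u_a-u_b)|^2$. By Bochner's theorem, $|\chi_{\rho_j}|^2$ is the characteristic function of a symmetric random vector $Y_j\in\mathbb R^2$.

Take the $Y_j$ independent and put $Z=SY$. Then $Z$ has characteristic function $|\chi_\rho|^2$, so $\xi^TZ$ has the law of $y-y'$. We may therefore take $h_0(u)=\mathbb E|u^TY|$, which is convex and has the stated symmetry. Since $\mathrm{Tr}\,\rho_j(q^2+p^2)\le3E$, we have $\mathbb E(u^TY)^2\le6E\|u\|^2$. This gives the upper bound.

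A wavefunction satisfies $\|\psi\|_\infty^2\le\|\psi\|_2\|\psi'\|_2$. Averaging over the eigenvectors of $\rho_j$ shows that its position density is at most $\sqrt{3E}$. By rotation, the same holds for every unit quadrature, and hence for every unit projection of $Y_j$. A variable with density at most $\sqrt{3E}$ has first absolute moment at least $1/(4\sqrt{3E})$. Jensen's inequality gives $h_0(u)\ge\max_j\mathbb E|u_j^TY_j|$, where the $u_j$ are now the blocks of $u$. This proves the lower bound, and with it the last claim. ∎

Thus $h$ is the support function of the centroid body of $Z$. We work with the polar body $K=\{h\le1\}$.

## 4 Orthogonalization via the polar of the centroid body

Our orthogonalizer must be symplectic, so ordinary whitening is not available. For $\Sigma\succ0$ define
$$P(\Sigma)=\Sigma^{-1}\,\#\,(\Omega\Sigma\Omega^T),\qquad A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}.$$
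The geometric mean $\#$ is monotone in each argument, commutes with congruence, and satisfies $(sA)\#(tB)=\sqrt{st}\,(A\#B)$. For symplectic $S$ we have $\Omega S^{-T}=S\Omega$, and so

$$P(S^{-T}DS^{-1})=SP(D)S^T. \tag{3}$$

If $D$ commutes with $\Omega$ then $P(D)=I$. By Williamson's theorem, $P(\Sigma)$ is therefore always symplectic.

> **Algorithm 1** (Orthogonalization)
>
> **Input:** copies of $\rho$, bounds $E,\kappa$, and precision $\eta\le1/10$.
>
> **Output:** a Gaussian unitary $G_1$.
>
> 1. Estimate $\mathrm{Cov}(K)$ by $\tilde\Sigma$ using Theorem 6. Answer each query to $h$ by averaging over fresh copies.
> 2. Apply $P(\tilde\Sigma)^{-1/2}$ to one more copy and take a heterodyne sample $x$.
> 3. Return $P(\tilde\Sigma)^{-1/2}$ followed by the displacement that shifts the mean by $-x$.

**Lemma 8 (Correctness of Algorithm 1).** *Let $\Lambda=(nE)^{C}$ with $C$ large. Algorithm 1 runs in time $\mathrm{poly}(n,E,\kappa,1/\eta)$. With probability $0.97$ there is a state $\rho^*=O\cdot\bigotimes_j\rho_j'$, with $O$ passive, such that:*

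1. *$d(G_1\cdot\rho,\rho^*)\le\Lambda^3\eta^{1/3}$, and both states have mean photon number at most $\Lambda$.*
2. *For each $j$ there are affine functions $q',p'$ of $(q,p)$, with linear coefficients at most $\Lambda$, such that $[q',p']=i$ and $\mathrm{Tr}\,\rho_j'(q'^2+p'^2)\le3E$.*

*Proof.* By Lemma 7 and Chebyshev's inequality, polynomially many copies make all evaluations of $h$ accurate enough with probability $0.99$.

We have $\mathrm{Cov}(K)=S^{-T}DS^{-1}$, where $D=\mathrm{Cov}(\{h_0\le1\})$. The symmetries of $h_0$ make $D$ block diagonal, with one $2\times2$ block per mode. By Lemma 7 and Section 2.1, $D$ and $D^{-1}$ have norm $\mathrm{poly}(n,E)$. So $\Theta=P(D)^{1/2}$ is block diagonal and symplectic, and $\|\Theta\|=\|\Theta^{-1}\|\le\mathrm{poly}(n,E)$.

Let $A=P(\tilde\Sigma)^{-1/2}S\Theta$. By (3),
$$AA^T=P(\tilde\Sigma)^{-1/2}\,P(\mathrm{Cov}(K))\,P(\tilde\Sigma)^{-1/2}.$$
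By monotonicity, its eigenvalues lie between $\big(\frac{1-\eta}{1+\eta}\big)^{1/2}$ and the reciprocal of this number. The polar decomposition $A=FO$ therefore has $O$ passive and $\|F-I\|\le\eta$.

The symplectic matrix of $G_1G$ is $FO\Theta^{-1}$. Put $\rho^*=F^{-1}\cdot(G_1\cdot\rho)$, and absorb $\Theta^{-1}$ and all displacements into the sources. The original quadratures of $\rho_j$ serve as $q',p'$.

Both states have covariance of trace $\mathrm{poly}(n,E)$. By Chebyshev's inequality applied to $x$, their means have length $\mathrm{poly}(n,E)$ with probability $0.99$. This bounds the photon numbers, and Lemma 4 bounds the distance. ∎

## 5 Gaussian damping

Fix $\delta\in(0,1/2)$ and put $\beta=c\delta^2/\Lambda^2$ with $c$ small. The *damping* of a state $\omega$ is $e^{-\beta N/2}\omega e^{-\beta N/2}$, normalized to trace one. It has finite moments of all orders. Let $\varphi$ and $\varphi_j$ be the dampings of $\rho^*$ and $\rho_j'$.

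**Lemma 9.**

1. *$\varphi=O\cdot\bigotimes_j\varphi_j$, $\ d(\varphi,\rho^*)\le\delta$, and $\mathrm{Tr}\,\varphi N\le\Lambda$.*
2. *$\nu(\varphi_j)\le2E$ and $(12\Lambda)^{-1}I\preceq V(\varphi_j)\preceq3\Lambda I$.*
3. *Reweight the heterodyne law of $\rho^*$ by $w(x)=\exp(-(e^\beta-1)\|x\|^2/2)$ and multiply the outcome by $e^{\beta/2}$. The result is the heterodyne law of $\varphi$. Also $\mathbb Ew\ge1/2$.*

*Proof.* The operator $e^{-\beta N/2}$ commutes with passive unitaries and factors over modes, which gives the product form. It is a contraction with expectation at least $1-\beta\Lambda/2$. A purification of $\rho^*$ thus has overlap at least $1-\beta\Lambda/2$ with its normalized image, and $d(\varphi,\rho^*)\le\sqrt{\beta\Lambda}$. Reweighting the law of $N$ by a decreasing function cannot increase its mean. This proves part 1.

We have $ae^{-\beta N/2}=e^{-\beta/2}e^{-\beta N/2}a$, and the same identity for $a^\dagger$ with the factor $e^{\beta/2}$. Hence $q'e^{-\beta N/2}=e^{-\beta N/2}(q'+r)$, where $r$ is linear in $a,a^\dagger$ with coefficients $O(\beta\Lambda)$. The same holds for $p'$. Therefore
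$$2\nu(\varphi_j)\le\mathrm{Tr}\,\varphi_j(q'^2+p'^2)\le\frac{(\sqrt{3E}+C\beta\Lambda^{3/2})^2}{1-\beta\Lambda}\le4E.$$
The bounds on $V(\varphi_j)$ follow because its trace is at most $3\Lambda$ and its determinant is at least $1/4$.

For part 3, substitute
$$e^{-\beta N/2}|\alpha\rangle=e^{-(1-e^{-\beta})\|\alpha\|^2/2}\,|e^{-\beta/2}\alpha\rangle$$
into the heterodyne density. Finally, $\mathbb Ew\ge1-(e^\beta-1)(\Lambda+n)\ge1/2$. ∎

## 6 Sources with small cumulants

Classical ICA algorithms assume that some cumulant of each source is large. The next lemma replaces that assumption. Its order $k$ depends on $E$ and $\delta$ but not on $\Lambda$, which is why we bounded $\nu(\varphi_j)$ above.

**Lemma 10.** *There is an even $k=O(E^2\log(E/\delta))$ with the following property. Let $\omega$ be a single-mode state with all moments finite and $\nu(\omega)\le2E$. Suppose that*
$$|\mathrm{cum}_r(\xi^TR)|\le k^{-3k}\,\mathrm{Var}(\xi^TR)^{r/2}\qquad\text{for all }\xi\text{ and }3\le r\le k.$$
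*Then $d(\omega,\omega^G)\le\delta$, where $\omega^G$ is the Gaussian state with the same mean and covariance.*

*Proof.* The statement is invariant under Gaussian unitaries, so assume that the mean is zero and $V(\omega)=\nu I$. Let $L=\lceil C_1E\log(E/\delta)\rceil$ with $C_1$ large, and let $k$ be the least even integer above $128e^3EL$.

A moment of order $r\le k$ is a sum of at most $k^k$ products of cumulants. So the first $k$ moments of each standardized quadrature are within $k^{-2k}$ of those of $N(0,1)$.

First we bound the photon number. For $2l\le k$, the heterodyne outcome satisfies
$$\mathrm{Tr}\,\omega N^l\le\mathrm{Tr}\,\omega a^l(a^\dagger)^l=\mathbb E|\alpha|^{2l}\le(CEl)^l,$$
because each coordinate of $X$ is distributed as a quadrature plus independent $N(0,1/2)$ noise. Take $l=\lceil2\log(8/\delta)\rceil$. Markov's inequality gives $\Pr[N>L]\le e^{-l}\le(\delta/8)^2$. The same bound holds for $\omega^G$.

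Next, if $\|\xi\|\le8\sqrt L$, then $\xi^TR$ has variance $v\le128EL\le k/e^3$. Taylor's theorem with remainder of order $k$ gives
$$|\chi_\omega(\xi)-\chi_{\omega^G}(\xi)|\le k^{-2k}e^{\sqrt v}+\frac{3v^{k/2}(k-1)!!}{k!}\le e^{-k}+3\Big(\frac{ev}k\Big)^{k/2}\le4e^{-k}.$$
Lemma 5(a) with $t=\delta/8$ completes the proof. ∎

## 7 Putting things together

Set $\delta=\epsilon/(20n^2)$ and take $k$ from Lemma 10. With $C_2$ a large constant, put
$$Q=\frac{nE}\epsilon,\quad \sigma=k^{-3k}(12\Lambda)^{-k/2},\quad \zeta=\frac1{300n^2},\quad \theta=\frac{\zeta\sigma^2}2,\quad \eta=Q^{-C_2k}.$$
Let $\mathcal K_r$ be the order $r$ cumulant tensor of the heterodyne law of $\varphi$. For a symmetric matrix $H$ define

$$M_{ab}=\sum_{r=3}^k\ \sum_{c,d}\ \sum_{I\in[2n]^{r-2}}\mathcal K_r[a,c,I]\,H_{cd}\,\mathcal K_r[b,d,I],\qquad M^\circ=M+\Omega M\Omega^T. \tag{4}$$

The symmetric matrix $M^\circ$ commutes with $\Omega$, so it is a Hermitian operator on $\mathbb C^n$.

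> **Algorithm 2** (Quantum ICA)
>
> **Input:** copies of $\rho$, and $E,\kappa,\epsilon$.
>
> **Output:** a Gaussian unitary and $n$ single-mode states.
>
> 1. Obtain $G_1$ from Algorithm 1 with precision $\eta$.
> 2. Take $\lceil1/\eta\rceil$ heterodyne samples of $G_1\cdot\rho$. Reweight and rescale them as in Lemma 9. Form empirical estimates of $V(\varphi)$ and $\mathcal K_3,\dots,\mathcal K_k$, and call the first one $\tilde V$.
> 3. Draw $H$ from the standard Gaussian on symmetric matrices. Diagonalize the estimate of $M^\circ$ over $\mathbb C$, obtaining eigenvalues $\tilde c_j$ and a passive matrix $\tilde O$ of eigenvectors. Let $J=\{j:|\tilde c_j|\ge\theta\}$.
> 4. Write the block of $\tilde O^T\tilde V\tilde O$ on the modes outside $J$ in Williamson form $T\Delta T^T$. Let $\tilde G=G_1^{-1}\tilde O(I\oplus T)$.
> 5. Learn each single-mode marginal of $\tilde G^{-1}\cdot\rho$ by Lemma 5(b) with $t=\epsilon/(100n)$. Return these estimates and $\tilde G$.

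*Proof of Theorem 1.* Condition on the success of Algorithm 1. The quantities $\Lambda$, $k$ and $1/\beta$ are $Q^{O(1)}$, and $1/\theta=Q^{O(k)}$. Call a quantity *negligible* if it is at most $Q^{O(k)}\eta^{\Omega(1)}$, with constants independent of $C_2$. By choosing $C_2$ last, we can make each negligible quantity below smaller than any prescribed $Q^{-O(k)}$.

*Estimation.* A monomial of degree at most $k$, multiplied by $w$, is bounded by $(Ck/\beta)^{k/2}$. The heterodyne laws of $G_1\cdot\rho$ and $\rho^*$ are within total variation distance $\Lambda^3\eta^{1/3}$. Since $\mathbb Ew\ge1/2$, Hoeffding's inequality shows that all estimated moments have negligible error with probability $0.99$. Cumulants are polynomials in the moments, so their errors are negligible too. The same holds for $M^\circ$, because $\|H\|\le20n$ with probability $0.99$.

*The modes in $J$.* Let $\Pi_j$ be the image under $O$ of the plane of mode $j$. These planes are orthogonal complex lines. By independence, $\mathcal K_r=\sum_j\mathcal K_{r,j}$ with $\mathcal K_{r,j}\in\Pi_j^{\otimes r}$. Put $s_j^2=\sum_{r=3}^k\|\mathcal K_{r,j}\|_F^2$.

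The multi-index $I$ in (4) is nonempty, so terms involving two different modes vanish. Thus $M=\sum_jM_j$, with $M_j$ supported on $\Pi_j$. On this plane, $M^\circ$ is multiplication by $c_j=\mathrm{Tr}\,M_j$.

We have $c_j=\langle H,\Gamma_j\rangle$, where $\Gamma_j[c,d]=\sum_{r,a,I}\mathcal K_{r,j}[a,c,I]\,\mathcal K_{r,j}[a,d,I]$. This matrix is positive semidefinite, is supported on $\Pi_j$, and has trace $s_j^2$. So the $c_j$ are independent centered Gaussians with standard deviations $v_j\ge s_j^2/\sqrt2$. With probability $0.99$, for all $i\ne j$,
$$\zeta v_j\le|c_j|\le v_j/\zeta,\qquad |c_i-c_j|\ge\zeta\max(v_i,v_j).$$

By Weyl's inequality we may relabel the sources so that every $|\tilde c_j-c_j|$ is negligible. There are two consequences.

- If $s_j\ge\sigma$, then $|c_j|\ge\sqrt2\,\theta$, so $j\in J$.
- If $j\in J$, then $v_j\ge\zeta\theta/2$, so $c_j$ is at distance at least $\zeta^2\theta/2$ from the other eigenvalues. By the Davis–Kahan theorem, column $j$ of $\tilde O$ is at negligible distance from a unit vector of $\Pi_j$.

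Replace the columns in $J$ by these unit vectors. Project the remaining columns onto their orthogonal complement and take the polar factor. This gives a passive $O_*$ with $\|O_*-\tilde O\|$ negligible. Up to single-mode rotations,
$$O_*^{-1}\cdot\varphi=\Big(\bigotimes_{j\in J}\varphi_j\Big)\otimes\omega,$$
where $\omega$ is a passive image of $\bigotimes_{j\notin J}\varphi_j$. By Lemma 4, this state is within $\delta$ of $\tilde O^{-1}\cdot\varphi$.

*The other modes.* For $j\notin J$ we have $s_j<\sigma$. By Lemma 9(2), $\varphi_j$ then satisfies the hypothesis of Lemma 10. Hence $d(\omega,\omega^G)\le n\delta$.

The matrix $T\Delta T^T$ is at negligible distance from $V(\omega)$, so its eigenvalues lie in $[(24\Lambda)^{-1},4\Lambda]$. By (3), $TT^T=P((T\Delta T^T)^{-1})$, and so $\|T\|^2=\|T^{-1}\|^2\le10\Lambda$. The covariance $V'$ of the Gaussian state $T^{-1}\cdot\omega^G$ therefore satisfies $\|V'-\Delta\|\le\eta'$ for a negligible $\eta'$.

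Shift this state by a random Gaussian vector with covariance $\Delta+\eta'I-V'$, which lies between $0$ and $2\eta'I$. The averaged state is Gaussian with diagonal covariance, so it is a product state. A shift by $x$ moves a state by at most the standard deviation of its generator, which is at most $\|x\|\,\|V'\|^{1/2}$. Thus $T^{-1}\cdot\omega^G$ is within $\delta$ of a product state.

*Conclusion.* Add the errors $d(G_1\cdot\rho,\rho^*)\le\delta$ and $d(\rho^*,\varphi)\le\delta$. We find that $\tilde G^{-1}\cdot\rho$ is within $(n+4)\delta$ of a product state. It is then within $(n+1)(n+4)\delta\le\epsilon/2$ of the product of its own marginals. Its mean photon number is $\mathrm{poly}(\Lambda)$, so Step 5 takes polynomial time and adds error at most $\epsilon/100$.

The failure probabilities sum to less than $0.1$. The total cost is $Q^{O(k)}\mathrm{poly}(\kappa)$. ∎

## 8 The statistical query lower bound

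*Proof of Theorem 2.* Let $m=\lfloor n^{1/8}\rfloor$ and $k=\lceil c_1E^2\log(n/\epsilon)\rceil$ with $c_1$ small. For large $n$ we have $2\le k\le m$.

Let $A_0$ be the $k$-point Gauss–Hermite distribution. It shares its first $2k-1$ moments with $N(0,1)$. Its atoms are the zeros of the $k$th Hermite polynomial, which have modulus at most $\sqrt{4k+2}$ and spacing at least $\pi/\sqrt{k+1/2}$. Let $\lambda^2=1-1/(2E^2)$, and let $A$ be the law of $\lambda A_0$ plus independent $N(0,1-\lambda^2)$ noise.

For $U\in\mathbb R^{m\times n}$ with orthonormal rows, let $\mu_U$ be $A^{\otimes m}$ along those rows and an independent standard Gaussian on their complement. Let $\mu_0=N(0,I_n)$. Define
$$\rho_U=\mathbb E_{x\sim\mu_U}|\psi_x\rangle\langle\psi_x|,\qquad \psi_x(y)\propto\exp\big(-E\|y-\sqrt E\,x\|^2\big),$$
and define $\rho_0$ in the same way from $\mu_0$. A rotation of the position coordinates is passive and makes $\rho_U$ a product state. Each source has $\langle q^2\rangle=E+1/(4E)$ and $\langle p^2\rangle=E$. So all these states are models with parameters $(E,1)$.

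*The states are far from $\rho_0$.* At least $3/4$ of the mass of $A_0$ lies on the $O(\sqrt k)$ atoms in $[-2,2]$. So the squared masses of its atoms sum to at least $c/\sqrt k$.

Let $t$ have the triangular density on $[-T,T]$, whose Fourier transform is nonnegative. The characteristic function $\hat A_0$ then satisfies $\mathbb E|\hat A_0(t)|^2\ge c/\sqrt k$, whereas $\mathbb Ee^{-t^2}\le\sqrt\pi/T$. Taking $T=C\sqrt k$, we find $t$ with $|t|\le C\sqrt k$ and $|\hat A_0(t)-e^{-t^2/2}|\ge ck^{-1/4}$.

Measure position along the rows of $U$ and divide by $\sqrt E$. For $\rho_U$ this gives $m$ independent samples of $A$, and for $\rho_0$ of $N(0,1)$. In both cases Gaussian noise of variance $1/(4E^2)$ is added. At frequency $t/\lambda$, the characteristic functions differ by at least $g=ck^{-1/4}e^{-Ck/E^2}$.

A shifted cosine converts each sample into a coin. The two possible success probabilities lie in $[1/4,3/4]$ and differ by at least $g/4$. Comparing the binomial laws gives $d(\rho_U,\rho_0)\ge c\min(1,g\sqrt m)$. For small $c_1$ we have $g\sqrt m\ge cn^{1/64}\epsilon$. Hence $d(\rho_U,\rho_0)>2\epsilon$.

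*The states are nearly uncorrelated.* Let $b_l$ be the mean under $A$ of the orthonormal Hermite polynomial of degree $l$. Then $b_0=1$, and $b_l=0$ for $0<l<2k$. Cramér's inequality bounds these polynomials by $1.09e^{x^2/4}$, so $|b_l|\le2e^k\lambda^l$.

Put $f_U=d\mu_U/d\mu_0-1$, and let $\mathcal H_l$ be the degree $l$ Hermite coefficient tensor of $A^{\otimes m}$. In $L^2(\mu_0)$,
$$|\langle f_U,f_V\rangle|=\Big|\sum_{l\ge1}\langle\mathcal H_l,(UV^T)^{\otimes l}\mathcal H_l\rangle\Big|\le\Big(\sum_{l\ge0}\|UV^T\|^lb_l^2\Big)^m-1.$$
In particular, $\|f_U\|^2\le\Xi:=(1+8E^2e^{2k})^m=e^{O(n^{1/4})}$. If $\|UV^T\|\le n^{-1/4}$, the bound is at most $16me^{2k}n^{-k/2}\le\gamma:=n^{-k/4}$.

By a net argument, independent uniform frames violate $\|UV^T\|\le n^{-1/4}$ with probability at most $2\cdot9^{2m}e^{-\sqrt n/8}$. So there is a family of $e^{c\sqrt n}$ frames in which every distinct pair satisfies it.

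*Queries.* An observable $M$ defines $\phi(x)=\langle\psi_x|M|\psi_x\rangle\in[-1,1]$, and $\mathrm{Tr}\,M(\rho_U-\rho_0)=\langle\phi,f_U\rangle$. Let $\tau=\sqrt{2\gamma}$. If this difference exceeds $\tau$ for $r$ frames, Cauchy–Schwarz gives $r^2\tau^2\le r\Xi+r^2\gamma$, so $r\le\Xi/\gamma$. The same holds for $-M$.

Suppose the algorithm makes at most $\exp(n^{1/4})$ queries, each of tolerance at least $\tau$. Answer them according to $\rho_0$. Since $\Xi/\gamma=e^{O(n^{1/4})}$, these answers are also valid for a random $\rho_U$ from the family with probability $1-o(1)$. With probability at least $1/3-o(1)$, the output is then within $\epsilon$ of both $\rho_0$ and $\rho_U$. This is a contradiction. ∎

## 9 Gaussian damping of a lattice

Given an instance of $\mathbb Z$SVP, let $B$ be a matrix whose Gram matrix $B^TB$ is the input. Suppose its columns have length at most $b$. The lattice $\mathcal L=B\mathbb Z^n$ has an unknown orthonormal basis $o_1,\dots,o_n$. Put $\ell=\sqrt{2\pi}$, $s=nb^2$ and $\delta=n^{-1/4}/b$. Below, $o(1)$ refers to $n\to\infty$, uniformly in $b$.

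Define the wavefunctions
$$\Psi(x)\propto\sum_{v\in\mathcal L}e^{-\pi\|v\|^2/s^2}e^{-s^2\|x-\ell v\|^2/2},\qquad f(t)\propto\sum_{z\in\mathbb Z}e^{-\pi z^2/s^2}e^{-s^2(t-\ell z)^2/2}.$$
Spherical Gaussians factor in every orthonormal basis, so $\Psi(x)=\prod_jf(o_j^Tx)$. Thus $\Psi$ is a passive image of $n$ copies of the known pure state $f$.

Expand $\chi_f(u,v)=\int f(t-v/2)e^{iut}f(t+v/2)\,dt$ as a double sum over $z,z'$. Put $m=z'-z$ and apply Poisson summation to $(z+z')/2\in\mathbb Z+m/2$. This gives

$$\chi_f(u,v)=c_s\sum_{m,m'\in\mathbb Z}(-1)^{mm'}\exp\Big(-\frac{u^2+\ell^2m^2}{4s^2}-\frac{s^2}4\big((u-\ell m')^2+(v-\ell m)^2\big)\Big). \tag{5}$$

Since $\chi_f(0)=1$, we have $c_s=1+O(e^{-s^2})$. Differentiating twice at zero shows that $f$ has mean photon number at most $s^2$.

A quantum computer receives a wavefunction sampled on a fine position grid, with as many bits of precision as the learner requests.

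**Lemma 11.** *Given $B$, the state $\Psi$ can be prepared to any inverse polynomial error in $nb$, in time $\mathrm{poly}(n,b)$.*

*Proof.* We use Klein's sampler [GPV08]. It draws $z_n,\dots,z_1$ in turn from one-dimensional discrete Gaussians. Their centers are computed from the earlier draws, and their parameters are $s_i=s/(\sqrt2\,\|b_i^*\|)\ge nb/\sqrt2$, where the $b_i^*$ are the Gram–Schmidt vectors of $B$.

The probability of $z$ is $e^{-2\pi\|Bz\|^2/s^2}$ divided by the product of the one-dimensional normalizers. By Poisson summation, each normalizer is $s_i(1\pm3e^{-\pi s_i^2})$, whatever its center. Performing the draws coherently [GR02] therefore prepares a state proportional to $\sum_ze^{-\pi\|Bz\|^2/s^2}|z\rangle$, within the required error.

In a second register prepare $e^{-s^2\|x\|^2/2}$ and shift it by $\ell Bz$. Except with probability $ne^{-\Omega(s^2/b^2)}$, rounding $B^Tx/\ell$ gives the integer vector $B^TBz$. This determines $z$, so the first register can be erased. ∎

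Let $\mathcal M=\ell(\mathcal L\oplus\mathcal L)$, with one copy of $\mathcal L$ in the position coordinates and one in the momentum coordinates. Its shortest nonzero vectors are $(\pm\ell o_j,0)$ and $(0,\pm\ell o_j)$. All other nonzero vectors have length at least $\sqrt2\,\ell$.

**Lemma 12.** *Let $\xi_1^T\Omega\xi_2=1$, and let $\omega$ be the marginal of $\Psi$ on the mode $(\xi_1^TR,\xi_2^TR)$. If $\mathrm{Tr}\,\omega^2\ge0.7$ and $n$ is large, then the plane $\Pi=\mathrm{span}(\xi_1,\xi_2)$ passes within $2\delta$ of a shortest vector of $\mathcal M$.*

*Proof.* The parallelogram spanned by $\xi_1,\xi_2$ has area at least one. So (2) gives $\mathrm{Tr}\,\omega^2\le\frac1{2\pi}\int_\Pi|\chi_\Psi|^2$. Using $u^2\ge y^2/1.01-100(u-y)^2$ with $y=\ell m'$ in (5), and multiplying over the modes, we get
$$|\chi_\Psi(\xi)|\le(1+o(1))\sum_{y\in\mathcal M}g_y(\xi),\qquad g_y(\xi)=\exp\Big(-\frac{\|y\|^2/s^2+s^2\|\xi-y\|^2}{4.04}\Big).$$
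Note that $\sum_ye^{-\|y\|^2/(4.04s^2)}\le(Cs)^{2n}$.

Square the sum and integrate over $\Pi$. By the parallelogram law, the terms $g_yg_{y'}$ with $y\ne y'$ contribute at most $(Cs)^{4n}e^{-cs^2}=o(1)$. The terms $g_y^2$ with $\mathrm{dist}(y,\Pi)>\delta$ contribute at most $(Cs)^{2n}e^{-cs^2\delta^2}=o(1)$. Therefore
$$\mathrm{Tr}\,\omega^2\le o(1)+\frac{1.01+o(1)}{s^2}\sum_{y:\ \mathrm{dist}(y,\Pi)\le\delta}e^{-\|y\|^2/(2.02s^2)}.$$

Suppose the conclusion fails. Then no two points in this sum differ by a shortest vector. The open discs of radius $r=\ell/\sqrt2-\delta$ around their projections to $\Pi$ are thus disjoint, and each has area $\pi^2-o(1)$. The sum is at most
$$\frac1{\pi r^2}\int_{\mathbb R^2}e^{-(\|x\|-r)_+^2/(2.02s^2)}\,dx=(1+o(1))\frac{2.02s^2}\pi.$$
This gives $\mathrm{Tr}\,\omega^2\le0.65+o(1)$, a contradiction. ∎

*Proof of Theorem 3.* Run the learner with $E=s^2$ on copies from Lemma 11, prepared accurately enough to change its success probability by $o(1)$.

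Suppose it succeeds. Since $\Psi$ is pure, $\bigotimes_j\tilde\rho_j$ has an eigenvalue of at least $0.95$, and hence so does $\tilde\rho_1$. The first marginal of $\tilde G^{-1}\cdot\Psi$ then has an eigenvalue of at least $0.9$, and purity at least $0.81$. So Lemma 12 applies to the plane $\Pi$ of this mode, which we compute from $\tilde G$.

Enumerate a $\delta$-net of the disc of radius $\ell$ in $\Pi$, with $O(\delta^{-2})$ points. One of its points $(u,v)$ is within $3\delta$ of a shortest vector. Since $b\delta=o(1)$, rounding $B^Tu/\ell$ or $B^Tv/\ell$ gives $B^TBz$ for some $z$ with $\|Bz\|=1$. Solve for $z$ and test each candidate. The total time is $\mathrm{poly}(n,b)$.

For an arbitrary basis we use block reduction. With block size $t$, it approximates the shortest vector of a lattice of rank at most $n$ within a factor $t^{O(n/t)}$, in time $2^{O(t)}$ times a polynomial [Sch87, AKS01]. Build a basis by applying it repeatedly to the projection of $\mathcal L$ orthogonal to the vectors already chosen.

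Each such projection contains a nonzero vector of length at most one, namely the projection of some $o_j$. So all Gram–Schmidt lengths are at most $t^{O(n/t)}$, and size reduction gives $b\le\sqrt n\,t^{O(n/t)}$. Take $t=\lceil\sqrt{n\log n}\rceil$. ∎
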